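# Counting Recoveries of Numerical Rank in the Barrier Hessian of a Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

A barrier method can estimate the subspaces defined by the active constraints from the numerical rank of the barrier Hessian. The justification is asymptotic, and does not say how often a detected loss of rank may later be reversed. We study this question for linear programs with $n$ variables, $m$ inequality constraints and a bounded feasible region with interior. The barrier trajectory makes a *recovery at nullity $d$* whenever the ratio of the largest to the $(n-d)$th largest eigenvalue of the Hessian rises from below $K$ to above $K'$ and then returns below $K$. We assume that $K'\ge 10^6m^{14}K^2$. We first show that there are no recoveries at nullity zero. For $1\le d\le n-2$, there are at most $3+6k\binom{m-n+k-1}{k}$ recoveries, where $k=\lceil d/2\rceil$, regardless of the data. For fixed $d$ and $K\ge100m^6$, the resulting order $(m-n)^{\lceil d/2\rceil}$ is attained. The proof also shows that, if the eigenvalue ratio stays below $K$ along the trajectory, an existing interior method started near the trajectory solves the problem in $O(m^{d+5/2}\log(mK))$ iterations.

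## 1. Introduction

### 1.1. Background

Lootsma [Loot69] and Murray [Mur71] identified the ill-conditioning that develops in the Hessian of the logarithmic barrier function near a constrained minimizer. M. H. Wright [Wr92, Wr94] showed how to put it to use. Under standard regularity conditions, the large and small eigenvalues determine invariant subspaces that approximate the range and null spaces associated with the active constraints. Her procedure applies a rank test at every iteration. Once the barrier parameter is small, a numerical loss of rank is read as information about these subspaces.

The supporting theory is local, and the test cannot tell whether the iterates have reached the region where that theory applies. Rank that has been lost might be regained later, and then lost again. This paper asks how many times that can happen. For linear programs, the answer turns out to depend on the *nullity* being tested. With $d$ small eigenvalues allowed, the worst-case number of reversals grows like the number of vertices of a polytope of dimension $d+1$, however many variables there are.

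The closest global results concern the straight pieces of the barrier trajectory (the central path). Vavasis and Ye [VY96] bounded their number in terms of a condition number of the constraint matrix. Allamigeon, Benchimol, Gaubert and Joswig [ABGJ18] showed that there can be exponentially many, and [AGV22] extended this to all self-concordant barriers. Allamigeon, Dadush, Loho, Natura and Végh [ADLNV25] bounded the number of pieces in terms of the number of vertices, which may be of order $m^{\lfloor n/2\rfloor}$. They also gave an interior method whose iteration count is within a polynomial factor of the number of pieces. Classes of problems with few pieces are reviewed in [DKNOV26]. We know of no earlier count of the reversals of numerical rank, and of no bound on the number of pieces in terms of the number of small eigenvalues.

### 1.2. Notation and assumptions

We treat the linear program

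$$\underset{x\in\mathcal R^n}{\text{minimize}}\ f(x)=g^Tx\quad\text{subject to}\quad c(x)=Ax-b\ge0,\tag{1.1}$$

where $A$ is $m\times n$ with rows $a_j^T$, and $n\ge2$. Its feasible region is $\mathcal P$, a solution is $x^*$, and $f^*=f(x^*)$. The standing assumptions are:

(i) $\mathcal P$ is bounded and contains a point where $c(x)>0$ (so that $m\ge n+1\ge3$);

(ii) $g\ne0$, and $\|a_j\|=1$ for every $j$.

Scaling a constraint changes neither the trajectory nor the Hessian, so the normalization in (ii) is only a convenience, and we ignore it in examples. Unlabeled norms are two-norms. The relation $M\preceq N$ means that $N-M$ is positive semidefinite.

For $\mu>0$, let $x_\mu$ minimize $f(x)-\mu\sum_j\ln c_j(x)$. Put $s(\mu)=c(x_\mu)$ and $S(\mu)=\operatorname{diag}(s_j(\mu))$. The optimality condition and the barrier Hessian at $x_\mu$ are

$$g=\mu\sum_{j=1}^m\frac{a_j}{s_j(\mu)}\quad\text{and}\quad H_B(\mu)=\mu G(\mu),\quad\text{where}\quad G(\mu)=A^TS(\mu)^{-2}A.\tag{1.2}$$

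Let $\omega_1(\mu)\ge\cdots\ge\omega_n(\mu)>0$ be the eigenvalues of $G(\mu)$. For $0\le d\le n-2$, define

$$\kappa_d(\mu)=\frac{\omega_1(\mu)}{\omega_{n-d}(\mu)}.$$

This is the condition number of $H_B(\mu)$ after its $d$ smallest eigenvalues are discarded. A rank test with relative tolerance $1/K$ reports nullity at most $d$ exactly when $\kappa_d<K$. We use two thresholds, so that small fluctuations around one tolerance are not counted.

**Definition 1.1.** *(Recoveries.) Given $1<K<K'$, the trajectory makes $R$ recoveries at nullity $d$ if there are parameters $\mu_0>\nu_1>\mu_1>\cdots>\nu_R>\mu_R>0$ such that*

$$\kappa_d(\mu_i)<K,\quad i=0,\ldots,R,\qquad\text{and}\qquad\kappa_d(\nu_i)>K',\quad i=1,\ldots,R.$$

Two constants appear repeatedly:

$$\delta=\frac1{400m^4}\qquad\text{and}\qquad N_k=k\binom{m-n+k-1}{k}.\tag{1.3}$$

### 1.3. Outline of the paper

Section 2 collects known facts about the trajectory and about polytopes. Section 3 shows that a sufficiently deep loss of rank is permanent if an earlier Hessian was well conditioned. Section 4 contains the main tool, which charges certain changes along the trajectory to vertices with few descending or few ascending edges. Section 5 derives the upper bound on recoveries and the iteration bound. Section 6 gives examples that attain the order of the upper bound, and discusses other rank tests, other barriers and nonlinear constraints.

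All results concern exact Hessians on the trajectory. We have not optimized the polynomial factors in the thresholds, which are too large to serve as practical tolerances.

## 2. Results on Trajectories and Polytopes

The first lemma expresses the near-monotonicity of the trajectory; see [VY96].

**Lemma 2.1.** *For every $x$ and $\mu>0$,*

$$\sum_{j=1}^m\frac{c_j(x)}{s_j(\mu)}=m+\frac{f(x)-f(x_\mu)}{\mu}.\tag{2.1}$$

*If $\nu\le\mu$, then $s(\nu)\le m\,s(\mu)$ and $s(\mu)/\mu\le m\,s(\nu)/\nu$. Consequently,*

$$\omega_i(\mu)\le m^2\omega_i(\nu)\quad\text{and}\quad\nu^2\omega_i(\nu)\le m^2\mu^2\omega_i(\mu),\qquad i=1,\ldots,n.\tag{2.2}$$

**Proof.** Multiplying the first relation in (1.2) by $(x-x_\mu)^T$ gives (2.1). Put $\rho=\nu/\mu$, $X=\sum_js_j(\nu)/s_j(\mu)$ and $X'=\rho\sum_js_j(\mu)/s_j(\nu)$. Two applications of (2.1) give $X+X'=m(1+\rho)$, and the Cauchy–Schwarz inequality gives $XX'\ge m^2\rho$. Thus $(X-m)(X-m\rho)=m^2\rho-XX'\le0$, so $X\le m$. By symmetry, $X'\le m$. This proves the componentwise inequalities. They imply $G(\mu)\preceq m^2G(\nu)$ and $\nu^2G(\nu)\preceq m^2\mu^2G(\mu)$, and hence (2.2). □

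Next we relate Hessians to level sets. Here $\mathcal P$ may be any compact convex set with interior, and $F$ any self-concordant barrier for $\mathcal P$ with parameter $\vartheta\ge1$. The logarithmic barrier for $m$ linear or concave quadratic constraints has $\vartheta=m$. Write $\|p\|_x^2=p^T\nabla^2F(x)p$. The following properties hold at every interior point $x$ (Theorems 4.1.5, 4.1.7 and 4.2.4 of [Nes04]):

(a) $x+p\in\mathcal P$ if $\|p\|_x\le1$;

(b) $(\nabla F(x+p)-\nabla F(x))^Tp\ge\|p\|_x^2/(1+\|p\|_x)$ if $x+p$ is interior;

(c) $\nabla F(x)^T(y-x)\le\vartheta$ for all $y\in\mathcal P$.

Define the level set and its set of differences by

$$\mathcal L_\mu=\{y\in\mathcal P:f(y)\le f^*+\mu\}\quad\text{and}\quad\mathcal D_\mu=\{y-y':y,y'\in\mathcal L_\mu\}.$$

Estimates of the following kind are standard. We include a proof to fix the constants.

**Lemma 2.2.** *Let $x$ minimize $f+\mu F$, and let $\mathcal E=\{p:\|p\|_x\le1\}$. Then $\mathcal E\subseteq\vartheta\,\mathcal D_\mu$ and $\mathcal D_\mu\subseteq10\vartheta\,\mathcal E$.*

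**Proof.** Since $\nabla F(x)=-g/\mu$, property (c) gives $f(x)-f^*\le\vartheta\mu$. If $p\in\mathcal E$, both points $x\pm p$ are feasible, so both have objective value at most $f^*+2\vartheta\mu$. The two points $x^*+(x\pm p-x^*)/(2\vartheta)$ therefore lie in $\mathcal L_\mu$, and their difference is $p/\vartheta$.

For the second inclusion, it suffices to show that $\rho=\|y-x\|_x\le5\vartheta$ for $y\in\mathcal L_\mu$. We may assume that $\rho\ge4$. With $p=(y-x)/\rho$ we have $\nabla F(x)^Tp\ge-1/\rho\ge-\frac14$, so (b) gives $\nabla F(x+p)^Tp\ge\frac14$. Property (c) at $x+p$ now gives $(\rho-1)/4\le\vartheta$. □

We return to (1.1), and call it *nondegenerate* if exactly $n$ constraints vanish at each vertex and $f$ takes distinct values at the vertices. An arbitrarily small perturbation of $b$ and $g$ makes the problem nondegenerate. Since $s(\mu)$ and $G(\mu)$ depend continuously on $b$ and $g$, the perturbation can be chosen to preserve finitely many strict inequalities, such as those of Definition 1.1.

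The next result is the inequality behind McMullen's Upper Bound Theorem [McM70]; see also Section 8.4 of [Zie95].

**Theorem 2.1.** *(McMullen's inequality.) In a nondegenerate problem, at most $\binom{m-n+i-1}{i}$ vertices have exactly $i$ incident edges along which $f$ decreases. The same is true with $f$ replaced by $-f$.*

**Definition 2.1.** *(Low and high vertices.) A vertex is $k$-low if it minimizes $f$ on a nonempty face $\{x\in\mathcal P:c_j(x)=0,\ j\in J\}$ with $|J|\le k-1$. It is $k$-high if it maximizes $f$ on such a face.*

**Corollary 2.1.** *In a nondegenerate problem, there are at most $N_k$ pairs $(x,j)$ such that $x$ is $k$-low and $c_j(x)>0$. The same bound holds for $k$-high vertices.*

**Proof.** At most $k-1$ edges at a $k$-low vertex leave the face in question, so at most $k-1$ descend. Summing the bounds of Theorem 2.1 gives at most $\binom{m-n+k-1}{k-1}$ such vertices. Each has $m-n$ positive constraints, and $(m-n)\binom{m-n+k-1}{k-1}=N_k$. □

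## 3. Loss of Rank after a Well-Conditioned Hessian

This section uses the general setting of Lemma 2.2. The matrix $G(\mu)$ is now $\nabla^2F$ evaluated at the minimizer of $f+\mu F$, and $\kappa_d$ and recoveries are defined from it as before.

**Theorem 3.1.** *(Persistence of small directions.) Let $F$ be a self-concordant barrier with parameter $\vartheta$ for a compact convex set with interior, and let $f(x)=g^Tx$ with $g\neq0$. If $\operatorname{cond}(G(\mu_0))\le K$, then*

$$\frac{G(\nu)}{\|G(\nu)\|}\ \preceq\ 10^6\vartheta^{12}K\,\frac{G(\mu)}{\|G(\mu)\|}\qquad\text{whenever}\quad\nu\le\mu\le\mu_0.\tag{3.1}$$

*In particular, if $K'\ge10^6\vartheta^{12}K^2$, there are no recoveries at nullity zero.*

**Proof.** Let $\hat\mu=\min(\mu,\ \max_{\mathcal P}f-f^*)$, so that $\mathcal D_\mu=\mathcal D_{\hat\mu}$. Let $\phi_\mu$ be the norm whose unit ball is $\mathcal D_\mu/\hat\mu$, and put $Q(\mu)=\hat\mu^2G(\mu)$. By Lemma 2.2,

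$$\vartheta^{-2}\phi_\mu(p)^2\le p^TQ(\mu)p\le100\vartheta^2\phi_\mu(p)^2.$$

For $\nu\le\mu$, contraction toward $x^*$ by the factor $\hat\nu/\hat\mu$ maps $\mathcal L_\mu$ into $\mathcal L_\nu$. Hence $\phi_\nu\le\phi_\mu$, and

$$Q(\nu)\preceq100\vartheta^4Q(\mu).\tag{3.2}$$

Because $|g^Tp|\le\hat\nu$ on $\mathcal D_\nu$, we have $\phi_\nu(p)\ge|g^Tp|$ for all $p$. Taking $p=g$ gives

$$\|Q(\nu)\|\ge\|g\|^2/\vartheta^2.\tag{3.3}$$

Now choose $y\in\mathcal P$ with $f(y)=f^*+\hat\mu_0$, and let $p=y-x^*$. Then $\phi_{\mu_0}(p)\le\hat\mu_0=g^Tp$, so the smallest eigenvalue of $Q(\mu_0)$ is at most $100\vartheta^2\|g\|^2$. Its largest eigenvalue is at most $K$ times this value. By (3.2),

$$\|Q(\mu)\|\le10^4\vartheta^6K\|g\|^2\quad\text{for}\quad\mu\le\mu_0.\tag{3.4}$$

Relations (3.2)–(3.4) give (3.1). Comparing eigenvalues in (3.1) shows that $\kappa_d(\nu)\ge\kappa_d(\mu)/(10^6\vartheta^{12}K)$ for every $d$. For the stated $K'$, the inequality $\kappa_d(\mu)>K'$ therefore forces $\kappa_d(\nu)>K$ for all $\nu\le\mu$. □

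For a linear program, $\nu^2G(\nu)$ converges to $A^T\Lambda^2A$ as $\nu\to0$, where $\Lambda$ is the diagonal matrix of limiting Lagrange multipliers. Suppose that a unit vector $p$ satisfies $p^TH_B(\mu)p\le\epsilon\|H_B(\mu)\|$ for some $\mu\le\mu_0$. Then (3.1) gives

$$\|\Lambda Ap\|^2\le10^6m^{12}K\epsilon\,\|\Lambda A\|^2.$$

Thus, after one well-conditioned Hessian, every sufficiently small direction is an approximate null vector of the weighted Jacobian of the active constraints. No closeness to $x^*$ is needed. The rest of the paper deals with trajectories on which no such Hessian need occur.

## 4. Charging Changes in the Trajectory to Vertices

By Lemma 2.1, the behavior of each $s_j(\mu)$ lies between two extremes: staying constant, and shrinking in proportion to $\mu$. This distinction underlies the notion of a polarized segment in [ADLNV25]. We consider a constraint that first shrinks substantially and then falls far behind the proportional rate. If all but a few directions contract during the first stage, we shall show that a low vertex is responsible.

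### 4.1. Homogeneous form; the reversed trajectory

Let $\mathcal W=\{Ax-\tau b:x\in\mathcal R^n,\ \tau\in\mathcal R\}$ and $\mathcal C=\{z\in\mathcal W:z\ge0\}$. Suppose that $Ax-\tau b\ge0$ with $\tau\le0$, and let $\bar x$ be strictly feasible. Then $A(x-\tau\bar x)\ge-\tau c(\bar x)\ge0$, and boundedness of $\mathcal P$ forces $\tau=0$ and $x=0$. It follows that $z\in\mathcal W$ determines $(x,\tau)$, that $\dim\mathcal W=n+1$, and that $\mathcal C=\{\tau c(x):x\in\mathcal P,\ \tau\ge0\}$.

On $\mathcal W$ we define two linear functions and a family of norms:

$$\alpha(z)=\tau,\qquad\beta(z)=\frac{g^Tx-\tau f^*}{m},\qquad\|z\|_\mu=\|S(\mu)^{-1}z\|.$$

Observe that $\|Ap\|_\mu^2=p^TG(\mu)p$.

Assume that the problem is nondegenerate, and fix $k\ge1$. We call $v=c(x)$ a *marked vector* if $x$ is a $k$-low vertex. A *marker* is a pair $(v,j)$ in which $v$ is marked and $v_j>0$. The following properties hold.

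**(P1)** The functions $\alpha$ and $\beta$ are nonnegative on $\mathcal C$. The vector $s(\mu)\in\mathcal C$ is positive, with $0<\alpha(s(\mu))\le1$ and $0<\beta(s(\mu))\le\mu$.

**(P2)** For $z\in\mathcal C$, $\ \sum_jz_j/s_j(\mu)\le m\big(\alpha(z)+\beta(z)/\mu\big)$.

**(P3)** For $\nu\le\mu$, $\ s(\nu)\le m\,s(\mu)$ and $s(\mu)/\mu\le m\,s(\nu)/\nu$.

**(P4)** Suppose that $|J|\le k-1$, and that $u\in\mathcal C$ satisfies $u_J=0$ and $\alpha(u)=1$. Then some marked vector $v$ satisfies $v_J=0$, $\alpha(v)=1$ and $\beta(v)\le\beta(u)$.

The bound $\beta(s(\mu))\le\mu$ follows from (2.1) at $x^*$, and (P2) follows from (2.1) and $f(x_\mu)\ge f^*$. Property (P3) is part of Lemma 2.1, and (P4) follows from Definition 2.1.

The *reversed trajectory* is defined by

$$\tilde s(\mu)=\mu\,s(1/\mu),\qquad\tilde\alpha=\beta,\qquad\tilde\beta=\alpha.\tag{4.1}$$

Its marked vectors are $c(x)/\beta(c(x))$, where $x$ is $k$-high and $f(x)>f^*$. Substitution shows that it satisfies (P1)–(P3). It also satisfies (P4): a vector $u=\tau c(x)$ with $\beta(u)=1$ has $\alpha(u)=m/(f(x)-f^*)$, and on any face this quantity is least at the highest vertex. The norm of the reversed trajectory at the parameter $1/\mu$ is $\mu\|z\|_\mu$.

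By Corollary 2.1, each of the two trajectories has at most $N_k$ markers.

### 4.2. The charging theorem

The proof of the next theorem uses only (P1)–(P4), so the result applies to both trajectories. Given $\mu_a>\mu_b>\mu_c$, we abbreviate $s(\mu_a)$ to $s^a$ and $\|\cdot\|_{\mu_a}$ to $\|\cdot\|_a$, and similarly for $b$ and $c$.

**Theorem 4.1.** *(Charging to a marker.) Let the problem be nondegenerate, let $\delta$ be given by (1.3), and let $\mu_a>\mu_b>\mu_c$. Assume that*

*(i) there is a subspace $U$ of codimension at most $k$ in $\mathcal W$ on which $\|z\|_a\le\delta\|z\|_b$;*

*(ii) some index $j_0$ satisfies $s^b_{j_0}\le\delta s^a_{j_0}$ and $s^b_{j_0}/\mu_b\le\delta s^c_{j_0}/\mu_c$.*

*Then there is a marker $(v,j)$ such that*

$$10m^2v_j\le s^a_j\qquad\text{and}\qquad s^c_j\le8mv_j.\tag{4.2}$$

*The same marker cannot also satisfy (4.2) for a triple $\mu_a'>\mu_b'>\mu_c'$ with $\mu_a'\le\mu_c$.*

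**Proof.** We collect the constraints that have shrunk between $\mu_a$ and $\mu_b$, and form their scaled sum:

$$T=\Big\{j:\ s_j^b\le\frac{s_j^a}{20m^3}\Big\},\qquad\ell(z)=\sum_{j\in T}\frac{z_j}{s_j^b}.$$

Note that $j_0\in T$. The aim is to find a marked vector at which $\ell$ is not much smaller than $\ell(s^c)$.

*Step 1: reduction to $k$ dimensions.* Let $|z|_T^2=\sum_{j\in T}(z_j/s_j^b)^2$. By the definition of $T$,

$$\Big(\sum_{j\notin T}(z_j/s_j^b)^2\Big)^{1/2}\le20m^3\|z\|_a\quad\text{for}\quad z\in\mathcal W.\tag{4.3}$$

On $U$, the right-hand side is at most $\|z\|_b/(20m)$, and therefore $\|z\|_b\le2|z|_T$ on $U$.

Let $V$ be the orthogonal complement of $U$ in $\mathcal W$ with respect to the semidefinite form $|\cdot|_T^2$. Since the form is definite on $U$, we have $\mathcal W=U\oplus V$ and $\dim V\le k$. For $z\in\mathcal C$, the component $z^U$ of $z$ in $U$ satisfies $|z^U|_T\le|z|_T\le\ell(z)$. By (i),

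$$\|z^U\|_a\le2\delta\,\ell(z).$$

It follows from (4.3) that $|z^U_j|/s_j^b\le\ell(z)/(10m)$ for $j\notin T$.

The same bound holds for $|\alpha(z^U)|$. Indeed, for any nonzero $w\in\mathcal W$, both vectors $s^a\pm w/\|w\|_a$ lie in $\mathcal C$, so (P1) gives $|\alpha(w)|\le\|w\|_a$.

Now let $\psi(z)=q_0\alpha(z)+\sum_{j\notin T}q_jz_j/s_j^b$ be any function of this form that vanishes on $V$. Then $\psi(z)=\psi(z^U)$, and hence

$$|\psi(z)|\le\frac{\|q\|_1}{10m}\,\ell(z)\quad\text{for}\quad z\in\mathcal C.\tag{4.4}$$

*Step 2: an auxiliary linear program.* By (P2),

$$\ell(z)-2m\beta(z)/\mu_b\le m\big(\alpha(z)-\beta(z)/\mu_b\big)\quad\text{for}\quad z\in\mathcal C.\tag{4.5}$$

The left-hand side therefore attains a maximum $\xi\le m$ on the nonempty polyhedron $\{z\in\mathcal C:\alpha(z)=1\}$, say at $u$. The function $\xi\alpha+2m\beta/\mu_b-\ell$ is nonnegative on $\mathcal C$: this follows by scaling when $\alpha(z)>0$, and from (4.5) when $\alpha(z)=0$. By Farkas' lemma, there is a vector $y\ge0$ such that

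$$\xi\alpha(z)+2m\beta(z)/\mu_b-\ell(z)=\sum_{j=1}^my_j\frac{z_j}{s_j^b}\quad\text{for}\quad z\in\mathcal W.\tag{4.6}$$

Evaluation at $u$ shows that $y_ju_j=0$ for all $j$. Evaluation at $s^b$ shows that $\|y\|_1\le3m$.

By (ii) and (P1),

$$\ell(s^c)\ge\frac{s^c_{j_0}}{s^b_{j_0}}\ge\frac{\mu_c}{\delta\mu_b}\ge\frac{4m\beta(s^c)}{\mu_b}.$$

Thus (4.6) at $s^c$ gives $\xi\alpha(s^c)\ge\frac12\ell(s^c)$, and so

$$\xi\ge\tfrac12\ell(s^c)>0.\tag{4.7}$$

Since $\xi>0$, relation (4.5) at $u$ gives $\beta(u)<\mu_b$. Property (P2) then gives $\ell(u)\le2m$.

*Step 3: selection of at most $k-1$ constraints.* Let $I=\{j\notin T:u_j=0\}$. Consider the polyhedron of pairs $(y',\zeta)\in\mathcal R^I\times\mathcal R$ such that $y'\ge0$ and

$$\psi(z)=\sum_{j\in I}(y_j'-y_j)\frac{z_j}{s_j^b}-\zeta\alpha(z)\quad\text{vanishes on }V.\tag{4.8}$$

This polyhedron contains $(y_I,0)$, and we claim that it is bounded. Put $\sigma=\|y'\|_1+3m+|\zeta|$, which bounds the one-norm of the coefficients of $\psi$. Relation (4.4) at $u$ gives $|\zeta|\le\sigma/5$. At $s^b$, where $\ell\le m$, it gives $\|y'\|_1\le3m+|\zeta|+\sigma/10$. Hence $\sigma\le6m+\sigma/2$, or $\sigma\le12m$. This proves the claim, and (4.4) becomes

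$$|\psi(z)|\le\tfrac65\ell(z)\quad\text{for}\quad z\in\mathcal C.\tag{4.9}$$

Choose a vertex $(y',\zeta)$ of the polyhedron that maximizes $\zeta$, so that $\zeta\ge0$. Let $J=\{j\in I:y_j'>0\}$. The restrictions to $V$ of $\alpha$ and of the coordinates $z_j$, $j\in J$, are linearly independent, since a dependence would permit a move from the vertex in two opposite directions. Because $\dim V\le k$, we have $|J|\le k-1$.

*Step 4: the marker.* Since $u_J=0$, property (P4) supplies a marked vector $v$ with $v_J=0$, $\alpha(v)=1$ and $\beta(v)<\mu_b$. By (4.8), $-\psi(v)=\zeta+\sum_{j\in I}y_jv_j/s_j^b$. Using $\zeta\ge0$ and (4.9), we obtain

$$\sum_{j\in I}y_jv_j/s_j^b\le\tfrac65\ell(v).$$

The corresponding sum over $T$ is at most $3m\ell(v)$, and $y_j=0$ outside $I\cup T$. Relation (4.6) at $v$ therefore gives

$$\xi\le(1+3m+\tfrac65)\,\ell(v)\le4m\,\ell(v).$$

Together with (4.7), this shows that $\ell(s^c)\le8m\ell(v)$. Hence some $j\in T$ satisfies $s_j^c\le8mv_j$, and in particular $v_j>0$. For this $j$, property (P2) and the definition of $T$ give $v_j\le2ms_j^b\le s_j^a/(10m^2)$. This proves (4.2).

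Finally, if $\mu_a'\le\mu_c$, then (P3) gives $s_j(\mu_a')\le ms_j^c\le8m^2v_j$. The first inequality of (4.2) thus fails at $\mu_a'$. □

## 5. Upper Bounds

### 5.1. The number of recoveries

A recovery forces the largest eigenvalue of $G$ to grow substantially, but by much less than the growth of $1/\mu^2$.

**Lemma 5.1.** *Let $\mu>\nu>\mu'$, with $\kappa_d(\mu)<K$, $\kappa_d(\nu)>K'$ and $\kappa_d(\mu')<K$. Then, with $\Gamma=K'/(m^4K)$,*

$$\omega_1(\mu')\ge\Gamma\,\omega_1(\mu)\qquad\text{and}\qquad\mu^2\omega_1(\mu)\ge\Gamma\,\mu'^2\omega_1(\mu').$$

**Proof.** Put $r=n-d$. Repeated use of (2.2) gives

$$\omega_1(\mu')\ge\frac{\omega_1(\nu)}{m^2}\ge\frac{K'\omega_r(\nu)}{m^2}\ge\frac{K'\omega_r(\mu)}{m^4}\ge\Gamma\,\omega_1(\mu),$$

$$\mu^2\omega_1(\mu)\ge\frac{\nu^2\omega_1(\nu)}{m^2}\ge\frac{K'\nu^2\omega_r(\nu)}{m^2}\ge\frac{K'\mu'^2\omega_r(\mu')}{m^4}\ge\Gamma\,\mu'^2\omega_1(\mu').\qquad\square$$

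The next lemma is the source of the exponent $\lceil d/2\rceil$. It plays the role of a familiar observation in proofs of the Upper Bound Theorem: at every vertex, either at most half of the edges descend or at most half ascend (see [Sei95]).

**Lemma 5.2.** *Let $1\le d\le n-2$, $k=\lceil d/2\rceil$, $\mu'>\mu>\mu''$ and $\epsilon<\delta/(2m)$. Suppose that, on a subspace $Y\subseteq\mathcal W$ of dimension $n-d$,*

$$\|z\|_{\mu'}\le\epsilon\|z\|_\mu\qquad\text{and}\qquad\mu''\|z\|_{\mu''}\le\epsilon\mu\|z\|_\mu.\tag{5.1}$$

*Then one of the following inequalities holds throughout a subspace of codimension $k$ in $\mathcal W$:*

$$\|z\|_{\mu'}\le\delta\|z\|_{\mu''},\tag{5.2a}$$

$$\mu''\|z\|_{\mu''}\le\delta\mu'\|z\|_{\mu'}.\tag{5.2b}$$

**Proof.** Choose a basis of $\mathcal W$ that is orthogonal for both $\|\cdot\|_{\mu'}$ and $\|\cdot\|_{\mu''}$, ordered so that $\|z\|_{\mu'}/\|z\|_{\mu''}$ is nonincreasing along the basis. Let $S_1$ be the span of its first $k+1$ vectors, and $S_2$ the span of its last $k+1$. Since $2k\le d+1<n$, these two sets of vectors are disjoint.

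Suppose that the conclusion is false. Then (5.2a) fails for the $(k+1)$st basis vector, since otherwise it would hold on the span of that vector and its successors. Hence the opposite inequality holds on $S_1$. In the same way, the opposite of (5.2b) holds on $S_2$. With (P3), we obtain

$$\|z\|_\mu\le m\|z\|_{\mu''}\le\frac m\delta\|z\|_{\mu'}\ \text{ on }S_1,\qquad\mu\|z\|_\mu\le m\mu'\|z\|_{\mu'}\le\frac m\delta\mu''\|z\|_{\mu''}\ \text{ on }S_2.$$

Because $(2k+2)+(n-d)>n+1$, some nonzero $z\in Y$ has the form $z^1+z^2$, with $z^1\in S_1$ and $z^2\in S_2$. Orthogonality gives $\|z^1\|_{\mu'}\le\|z\|_{\mu'}$ and $\|z^2\|_{\mu''}\le\|z\|_{\mu''}$. By (5.1),

$$\|z\|_\mu\le\frac m\delta\Big(\|z\|_{\mu'}+\frac{\mu''}\mu\|z\|_{\mu''}\Big)\le\frac{2m\epsilon}\delta\|z\|_\mu<\|z\|_\mu,$$

a contradiction. □

Let $Y(\mu)$ be the image under $A$ of the span of $n-d$ leading orthonormal eigenvectors of $G(\mu)$. It is a subspace of $\mathcal W$ of dimension $n-d$. If $\kappa_d(\mu)<K$, then for every $\nu>0$,

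$$\|z\|_\nu^2\le K\,\frac{\omega_1(\nu)}{\omega_1(\mu)}\,\|z\|_\mu^2\quad\text{for}\quad z\in Y(\mu).\tag{5.3}$$

We can now prove the main result.

**Theorem 5.1.** *(Number of recoveries.) Let $1\le d\le n-2$, $k=\lceil d/2\rceil$ and $K'\ge10^6m^{14}K^2$. If the trajectory of (1.1) makes $R$ recoveries at nullity $d$, then*

$$R\le3+6k\binom{m-n+k-1}{k}.$$

**Proof.** After a small perturbation, we may assume that the problem is nondegenerate. Let $\mu_0>\cdots>\mu_R$ be as in Definition 1.1, and put $\epsilon=10^{-3}m^{-5}$. Then $\epsilon<\delta/(2m)$, and the constant of Lemma 5.1 satisfies $K/\Gamma\le\epsilon^2$ and $m/\Gamma\le\delta^2$.

Let $w_i=\min_js_j(\mu_i)$. Since the rows of $A$ have unit length, $1/w_i^2\le\omega_1(\mu_i)\le m/w_i^2$. Lemma 5.1 therefore gives

$$w_{i+1}\le\delta w_i\qquad\text{and}\qquad\frac{w_i}{\mu_i}\le\delta\,\frac{w_{i+1}}{\mu_{i+1}},\qquad0\le i<R.\tag{5.4}$$

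Fix $i$ with $2\le i\le R-2$. By Lemma 5.1 and (5.3), relation (5.1) holds on $Y(\mu_i)$ for $(\mu',\mu,\mu'')=(\mu_{i-1},\mu_i,\mu_{i+1})$. Lemma 5.2 leaves two cases.

If (5.2a) holds, we apply Theorem 4.1 to the triple $(\mu_{i-1},\mu_{i+1},\mu_{i+2})$. Assumption (i) is (5.2a). For (ii), choose $j_0$ with $s_{j_0}(\mu_{i+1})=w_{i+1}$. Then (5.4) gives

$$s_{j_0}(\mu_{i+1})\le\delta s_{j_0}(\mu_{i-1})\quad\text{and}\quad\frac{s_{j_0}(\mu_{i+1})}{\mu_{i+1}}\le\delta\,\frac{s_{j_0}(\mu_{i+2})}{\mu_{i+2}}.$$

If (5.2b) holds, we apply Theorem 4.1 to the reversed trajectory and the triple $(1/\mu_{i+1},1/\mu_{i-1},1/\mu_{i-2})$. Assumption (i) is (5.2b). For (ii), choose $j_0$ with $s_{j_0}(\mu_{i-1})=w_{i-1}$. By (4.1), the required inequalities are

$$\frac{s_{j_0}(\mu_{i-1})}{\mu_{i-1}}\le\delta\,\frac{s_{j_0}(\mu_{i+1})}{\mu_{i+1}}\quad\text{and}\quad s_{j_0}(\mu_{i-1})\le\delta s_{j_0}(\mu_{i-2}),$$

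and these again follow from (5.4).

Each index $i$ is thus charged to one of at most $2N_k$ markers. By the last statement of Theorem 4.1, two indices that differ by three or more cannot be charged to the same marker. Hence $R-3\le6N_k$. □

For $d=1$ and $d=2$, the bound is $3+6(m-n)$. We stress that it involves no condition number or bit length, and that it holds even when the trajectory has exponentially many turns.

### 5.2. Few small eigenvalues; an iteration bound

Theorem 4.1 also limits the complexity of any part of the trajectory on which the numerical nullity never exceeds $d$. We say that a positive function *varies by at most $L$* on an interval if the ratio of any two of its values there is at most $L$.

**Theorem 5.2.** *Let $0\le d\le n-2$ and $0\le\mu_l<\mu_u$, and suppose that $\kappa_d(\mu)<K$ on $(\mu_l,\mu_u]$. For each $j$, this interval can be divided into at most $4N_{d+1}+3$ subintervals, on each of which either $s_j(\mu)$ or $s_j(\mu)/\mu$ varies by at most $800m^6\sqrt K$.*

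**Proof.** Put $\epsilon=\delta/\sqrt K$ and $\mu_0=\mu_u$. Given $\mu_i$, let $\mu_{i+1}$ be the largest $\mu\in(\mu_l,\mu_i)$ for which

$$s_j(\mu)\le\frac\epsilon2\,s_j(\mu_i)\qquad\text{and}\qquad\frac{s_j(\mu_i)}{\mu_i}\le\frac\epsilon2\,\frac{s_j(\mu)}\mu.\tag{5.5}$$

We stop if there is no such $\mu$. In each resulting subinterval, one of the two inequalities fails at points arbitrarily near the lower end. By (P3), the corresponding function varies there by at most $2m^2/\epsilon=800m^6\sqrt K$.

Suppose that $\mu_0,\ldots,\mu_N$ have been generated. After a small perturbation, the problem is nondegenerate, $\kappa_d(\mu_i)<K$ for every $i$, and (5.5) holds at $\mu=\mu_{i+1}$ with $\epsilon$ in place of $\epsilon/2$. In particular, $\mu_{i+1}/\mu_i\le\epsilon^2$. The product of the two ratios

$$\frac{\omega_1(\mu_i)}{\omega_1(\mu_{i+1})}\qquad\text{and}\qquad\frac{\mu_{i+1}^2\,\omega_1(\mu_{i+1})}{\mu_i^2\,\omega_1(\mu_i)}$$

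is thus at most $\epsilon^4$, so one of them is at most $\delta^2/K$.

For $1\le i\le N-2$, we apply Theorem 4.1 with $k=d+1$ and $j_0=j$. If the first ratio is small, we use the triple $(\mu_i,\mu_{i+1},\mu_{i+2})$ and $U=Y(\mu_{i+1})$. If the second is small, we use the reversed trajectory, the triple $(1/\mu_{i+1},1/\mu_i,1/\mu_{i-1})$ and $U=Y(\mu_i)$. In both cases, (i) follows from (5.3) and (ii) from (5.5).

Indices that differ by two or more receive different markers, so $N-2\le4N_{d+1}$. The process therefore stops, with at most $4N_{d+1}+3$ subintervals. □

To convert this into an iteration count, define the concave function $\bar s_j(\gamma)=\max\{c_j(x):x\in\mathcal L_\gamma\}$. We use two results of [ADLNV25], applied to (1.1) with the constraint values as variables.

- Their Lemma 1.2 states that $s_j(\mu)\le\bar s_j(m\mu)\le2m\,s_j(\mu)$.
- Their Theorem 1.4 concerns the subspace layered least squares method, started with normalized duality gap at most $\mu_u$ in the standard primal-dual two-norm neighborhood of radius $\frac16$. Suppose that, for each $j$, a continuous piecewise linear function with at most $q$ pieces lies between $\bar s_j/L$ and $\bar s_j$ on $[m\mu_l,m\mu_u]$. Then the method reaches normalized gap at most $\mu_l$ in $O(m^{3/2}q\log(mL))$ iterations. If $\mu_l=0$, it finds an exact solution.

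**Corollary 5.1.** *Under the assumptions of Theorem 5.2, and from such a starting point, the method of [ADLNV25] reaches normalized gap at most $\mu_l$ in*

$$O\big(m^{3/2}N_{d+1}\log(mK)\big)=O\big(m^{d+5/2}\log(mK)\big)$$

*iterations.*

**Proof.** Put $L=1600m^7\sqrt K$. On each subinterval of Theorem 5.2, scaled by $m$, either $\bar s_j(\gamma)$ or $\bar s_j(\gamma)/\gamma$ varies by at most $L$. In either case the chord of $\bar s_j$ is at least $\bar s_j/L$, and by concavity it is at most $\bar s_j$. The chords form the required function. Finally, $N_{d+1}\le m^{d+1}$. □

The constraint values along the trajectory are unaffected by a nonsingular linear change of variables. It is therefore enough that $\kappa_d<K$ hold after any one fixed preconditioning of the Hessians.

## 6. Lower Bounds; Extensions

### 6.1. Level sets that resemble boxes

In our examples, the eigenvalues can be estimated directly from the level sets.

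**Lemma 6.1.** *Suppose that $\mathcal L_\mu$ lies in the box $\prod_i[0,X_i]$ and contains, for each $i$, a segment of length $X_i$ parallel to the $i$th axis. Then, with $X=\operatorname{diag}(X_i)$,*

$$\frac1{nm^2}X^{-2}\preceq G(\mu)\preceq100nm^2X^{-2}.$$

*Hence $\kappa_d(\mu)$ is within a factor $100n^2m^4<100m^6$ of the corresponding eigenvalue ratio of $X^{-2}$.*

**Proof.** Apply Lemma 2.2 with $\vartheta=m$. If $p^TGp\le1$, then $|p_i|\le mX_i$ for all $i$, which gives the lower bound. The $i$th column of $X$ lies in $\mathcal D_\mu$, so every diagonal element of $XGX$ is at most $100m^2$. Bounding the norm of $XGX$ by its trace gives the upper bound. □

The first example explains why the thresholds involve $K^2$. For large $t$, minimize $x_1$ subject to

$$x\ge0,\quad x_1\le1,\quad x_2\le t^{-1}x_1+t^{-3},\quad x_3\le tx_1,\quad x_3\le t^{-1}.$$

For $\mu\le1$, Lemma 6.1 applies with $X_1=\mu$, $X_2=t^{-1}\mu+t^{-3}$ and $X_3=\min(t\mu,t^{-1})$. The orders of magnitude as $t\to\infty$ are as follows.

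| $\mu$ | $X_1$ | $X_2$ | $X_3$ | $\operatorname{cond}(H_B)$ |
|---|---|---|---|---|
| $1$ | $1$ | $t^{-1}$ | $t^{-1}$ | $t^2$ |
| $t^{-2}$ | $t^{-2}$ | $t^{-3}$ | $t^{-1}$ | $t^4$ |
| $t^{-3}$ | $t^{-3}$ | $t^{-3}$ | $t^{-2}$ | $t^2$ |

There is a recovery at nullity zero with $K=\Theta(t^2)$ and $K'=\Theta(K^2)$. Thus the power $K^2$ in Theorem 3.1 cannot be lowered.

### 6.2. Trajectories with many recoveries

The next construction adapts an idea of [ABGJ18], where pairs of variables are chained so that each pair oscillates twice as often as its predecessor. We multiply the frequency by $M$ at each stage, in the spirit of the deformed products of polygons in [AZ99]. We then scale the variables so that only the last pair is visible to the rank test.

**Theorem 6.1.** *(Many recoveries.) Let $1\le d\le n-2$, $k=\lceil d/2\rceil$, $m-n\ge3k+1$ and $K'>K\ge100m^6$. There is a nondegenerate problem (1.1) whose trajectory makes*

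$$\Big(\Big\lfloor\frac{m-n-1}k\Big\rfloor-1\Big)^k-1$$

*recoveries at nullity $d$.*

**Proof.** Let $M=\lfloor(m-n-1)/k\rfloor-1\ge2$ and $L_i=M^{k-i}$. Let $t$ be large, and put $\sigma=t^{-M^k-1}$ and $d'=d-2k+2\in\{1,2\}$. Define

$$u_0=1,\qquad v_0=\sigma(x_1+\cdots+x_{d'}),$$

$$u_i=\sigma x_{d'+2i-1},\qquad v_i=\sigma x_{d'+2i},\qquad1\le i<k,$$

$$u_k=t^{1/2}x_{d+1},\qquad v_k=x_{d+2}+\cdots+x_n.$$

We minimize $v_0$ subject to $x\ge0$, $v_0\le1$ and, for $i=1,\ldots,k$ and integers $q$,

$$u_i\le t^{-qL_i}u_{i-1}+t^{qL_i}v_{i-1},\qquad0\le2q\le M,\tag{6.1a}$$

$$v_i\le t^{-(q+1)L_i}u_{i-1}+t^{qL_i}v_{i-1},\qquad1\le2q+1\le M.\tag{6.1b}$$

There are $n+1+k(M+1)\le m$ constraints, and we repeat one of them as needed to obtain exactly $m$. The feasible region is bounded, and $f^*=0$. Choosing small positive values stage by stage gives a strictly feasible point.

Let $\mu=t^{-r_0}$, where $0\le r_0\le M^k$. The coefficients on the right of (6.1) are positive, so the maxima $\bar u_i$ and $\bar v_i$ of $u_i$ and $v_i$ over $\mathcal L_\mu$ are attained simultaneously. They are found by starting from $\bar u_0=1$ and $\bar v_0=\mu$ and taking the smallest right-hand side at each stage.

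Each variable $x_l$ can range over its whole interval $[0,X_l]$ when the earlier stages are at their maxima and all other variables are zero. Hence Lemma 6.1 applies.

Let $r_i$ be the distance from $r_{i-1}$ to the nearest even multiple of $L_i$. Then $0\le r_i\le\min(L_i,r_{i-1})$, and so $r_{i-1}\in[0,ML_i]$ for each $i$. We claim that, for fixed $r_0$ and $t\to\infty$,

$$\bar u_i=\Theta\big(t^{-(r_0-r_i)/2}\big)\qquad\text{and}\qquad\bar v_i=\Theta\big(t^{-(r_0+r_i)/2}\big).\tag{6.2}$$

This is true for $i=0$. If it is true for $i-1$, the right-hand sides of (6.1a) and (6.1b) have the respective orders

$$t^{-(r_0-|r_{i-1}-2qL_i|)/2}\qquad\text{and}\qquad t^{-(r_0+L_i-|r_{i-1}-(2q+1)L_i|)/2}.$$

The number $r_{i-1}$ lies between two consecutive multiples of $L_i$ in $[0,ML_i]$. It is at distance $r_i$ from the even one and $L_i-r_i$ from the odd one. Minimizing over $q$ proves (6.2).

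If $r_0$ is an integer plus $\frac12$, so is every $r_i$. The two terms on each right-hand side of (6.1) then have different orders. The same induction shows that, in this case, both implied constants in (6.2) are $1+o(1)$.

Since $r_i\equiv\pm r_{i-1}\pmod2$ and $r_k\in[0,1]$, the number $r_k$ is the distance from $r_0$ to the nearest even integer. By (6.2) and the choice of $\sigma$, the lengths $X_1,\ldots,X_d$ are $\Omega(t)$. The remaining lengths,

$$X_{d+1}=t^{-1/2}\bar u_k\qquad\text{and}\qquad X_{d+2}=\cdots=X_n=\bar v_k,$$

are $O(1)$. They therefore give the $n-d$ largest eigenvalues of $X^{-2}$. Moreover, $X_{d+1}/X_n=\Theta(t^{r_k-1/2})$.

If $r_0$ is an integer, then $r_k\in\{0,1\}$ and $\kappa_d(\mu)=\Theta(t)$. If $r_0$ is an integer plus $\frac12$, then $X_{d+1}/X_n\to1$, and Lemma 6.1 gives $\kappa_d(\mu)<100m^6$ for large $t$. Thus, for large $t$, the parameters $\mu_i=t^{-i-1/2}$ and $\nu_i=t^{-i}$ satisfy Definition 1.1 with $R=M^k-1$. A small perturbation makes the problem nondegenerate. □

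Combining Theorems 5.1 and 6.1 determines the order of the worst case.

**Corollary 6.1.** *Fix $d\ge1$. Let $n\ge d+2$, $m-n\ge3\lceil d/2\rceil+1$, $K\ge100m^6$ and $K'\ge10^6m^{14}K^2$. The largest number of recoveries at nullity $d$, over all problems (1.1) of these dimensions, is*

$$\Theta\big((m-n)^{\lceil d/2\rceil}\big),$$

*with constants that depend only on $d$.*

When $d$ grows with the dimension, the number can be exponential. Taking $n=2k+1$, $m=5k+2$ and $d=n-2$ in Theorem 6.1 gives $2^k-1$ recoveries.

In these examples the subspace information changes along with the rank. Lemma 6.1 shows that the elements of $G/\|G\|$ tend to zero outside the block where $X_l$ has the smallest order. At $\mu=t^{-i}$ with $i$ even, the leading eigenvector of $H_B$ therefore approaches the $(d+1)$st coordinate axis. With $i$ odd, it becomes orthogonal to that axis.

### 6.3. Other rank tests, barriers and constraints

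Suppose that $\kappa_d$ is replaced in Definition 1.1 by a quantity that is always within a factor $\rho$ of it. A recovery for the new quantity is a recovery for $\kappa_d$ with thresholds $\rho K$ and $K'/\rho$. Theorem 5.1 thus remains valid if the required value of $K'$ is multiplied by $\rho^3$. Theorem 6.1 remains valid if the required value of $K$ is multiplied by $\rho$. Two cases are of interest.

- *Cholesky factorization with diagonal pivoting*, the rank test used in [Wr92]. The exact pivots $\pi_1\ge\cdots\ge\pi_n$ of $G$ satisfy $4^{1-i}\pi_i\le\omega_i\le n\pi_i$ (see Chapter 6 of [LH74] for the equivalent statement about the QR factorization). The ratio $\pi_1/\pi_{n-d}$ is therefore covered, with $\rho=n4^{n-1}$.
- *Any self-concordant barrier for $\mathcal P$ with parameter at most $\vartheta$.* Two applications of Lemma 2.2 show that its Hessian, on its own trajectory, lies between $(10\vartheta m)^{-2}G(\mu)$ and $(10\vartheta m)^2G(\mu)$. We may take $\rho=(10\vartheta m)^4$.

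Finally, linearity of the constraints is essential to Theorem 5.1. Take an example from Theorem 6.1 with $n=3$ and $d=1$, and replace its constraints by the single constraint

$$\Big(\prod_{j=1}^mc_j(x)\Big)^{1/m}-\epsilon\ge0,$$

whose left-hand side is concave and analytic in the interior of $\mathcal P$. As $\epsilon\to0$, its logarithmic barrier converges to $-\frac1m\sum_j\ln c_j$, with all derivatives, on compact subsets of the interior. The minimizers and barrier Hessians at the parameters $m\mu_i$ and $m\nu_i$ then converge to the original ones at $\mu_i$ and $\nu_i$. Every recovery survives for small $\epsilon$. Hence, for convex problems with nonlinear constraints, no bound on recoveries at nullity one can depend only on the numbers of variables and constraints.
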